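\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kR}{\mathfrak{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bS}{\bm{\Sigma}}

\begin{document}

\title{The Price of Scalarized Feedback in Multi-Objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An experiment with several objectives is often recorded as a single score, obtained by applying a preference function to its noisy outcome. Durand and Gagn\'e observed that maximizing the mean score can lead to the wrong action. We ask: can an agent that only sees scores still find the right action, and at what cost? For weighted $L_p$ preferences, $1\le p\le\infty$, and isotropic Gaussian noise, we show that the minimax regret with $N$ actions and $T$ episodes is $\Theta(N^{1/(2\kappa)}T^{1-1/(2\kappa)})$. Here $\kappa$ is the largest number of equal weights, capped at $p$ when $p$ is an integer. We then show that regret $O(T^{1-c})$ is achievable for every continuous piecewise affine preference, even when the preference, the number of objectives and the noise covariances are unknown. The exponent $c>0$ depends only on the number of pieces. In contrast, linear regret is unavoidable for an $\epsilon$-constraint preference, for some smooth increasing preferences, and for Bernoulli outcomes.
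\end{abstract}

\section{Introduction}

Decisions involving several objectives are commonly evaluated through one composite number. A clinical record may keep a severity index without the measurements behind it, and a user may rate a trial without reporting the criteria that she weighed. If the decision maker cares about the long-run average of each objective, then the value of an action is $f(\bmu)$, the preference function applied to the expected outcome. The recorded scores instead average to $\E f(\bz)$, where $\bz$ is the noisy outcome.

Durand and Gagn\'e~\cite{DG} exhibit this discrepancy in multi-objective bandits. They run Thompson sampling once on the vectors $\bz$ and once on the scores $f(\bz)$. The second version can converge to the wrong action, and they conclude that the problem cannot simply be scalarized. Their argument concerns the \emph{mean} of the score. It leaves open whether the \emph{distribution} of the score reveals the best action, and how quickly.

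We answer this question in two parts. First, we determine the minimax regret for the whole family of weighted $L_p$ preferences considered in~\cite{DG}. If the weights are distinct, scores are enough for the rate $\sqrt{NT}$ of vector feedback. With $d\ge3$ equal weights, the regret grows as $T^{1/2}$, $T^{3/4}$ and $T^{5/6}$ for $p=1,2,3$. It grows as $T^{1-1/(2d)}$ for every non-integer $p$ and for the Chebyshev preference.

Second, we let the preference be unknown. We prove that, for continuous functions with $k$ affine pieces and Gaussian outcomes, $f(\E\bz)$ is a H\"older continuous function of the law of $f(\bz)$. The estimate is uniform over the function, the dimension and the covariance, with no non-degeneracy assumption. One algorithm therefore has polynomially sublinear regret for all such preferences, which include ordered weighted averages, Choquet integrals and ReLU networks of bounded size.

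\section{Multi-Objective Bandits with Scalarized Feedback}

There are $N\ge2$ actions and a known horizon $T\ge N$. Action $a$ has an expected outcome $\bmu_a\in\R^d$ and a covariance $\bS_a$. On episode $t$, the agent selects $a(t)$, and the environment draws a fresh outcome $\bz(t)\sim\mathcal N_d(\bmu_{a(t)},\bS_{a(t)})$. The agent observes only the \emph{score} $f(\bz(t))$, where $f:\R^d\to\R$ is the preference function. With $\star$ an action maximizing $f(\bmu_a)$, the regret is that of~\cite{DG}:
\[
\kR(T)=\E\sum_{t=1}^T\big(f(\bmu_\star)-f(\bmu_{a(t)})\big).
\]
The minimax regret of a class of problems is the infimum over algorithms of the supremum of $\kR(T)$ over the class. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $x_+=\max(x,0)$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $T$.

\paragraph{Related Works}
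Regret bounds for nonlinear preferences assume that the outcome vector is observed~\cite{Drugan,DG,Busa,Shi}. To our knowledge, no sublinear bound was available for this regret from nonlinear scores alone. Cassel et al.~\cite{Cassel} optimize a given functional of a reward distribution, under an assumed modulus of continuity. Our Prop.~\ref{prop} follows that approach, with a bonus inspired by MOSS~\cite{MOSS}. The work here lies in proving that such a functional exists and in finding its modulus.

The closest statistical problem is to identify a normal vector from the law of its maximum. The known results are qualitative and cover special structures, such as independent coordinates~\cite{AG}, low dimension~\cite{BG}, or a common correlation~\cite{DM}; see the survey~\cite{Mukherjea} and the recent rigidity result in~\cite[App.~C]{Mulgund}. Kivva et al.~\cite{Kivva} obtain identifiability for piecewise affine images of Gaussian mixtures under a weak injectivity condition, which excludes maps from $\R^d$ to $\R$ when $d\ge2$. These works seek the whole latent distribution. We seek the single number $f(\bmu)$, and obtain a uniform rate with neither injectivity nor any restriction on correlations.

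Our treatment of $L_p$ preferences adapts strong identifiability and moment matching from finite mixtures~\cite{Chen,HK,WY} and orbit recovery~\cite{Orbit}. Other borrowed tools are credited where they are used.

\section{Score Stability}

The preference radius of~\cite{DG} measures how much error in $\bmu_a$ the decision can tolerate. We need a counterpart for errors in the law of the score. A \emph{model} $\cM$ is a set of pairs $(F,V)$, where $F$ is a possible distribution function of $f(\bz)$ and $V=f(\bmu)$ is the associated value. Let
\[
W(F,F')=\int_\R|F(y)-F'(y)|\,dy
\]
denote the Wasserstein distance.

\begin{definition}
For $0<\beta\le1$, a model is $\beta$-stable if there is a constant $K$ such that
\[
|V-V'|\le K\,W(F,F')^\beta\qquad\text{for all }(F,V),(F',V')\in\cM.
\]
\end{definition}

Stability fails if two expected outcomes give the same score law while their values differ by $\Delta>0$. The two ways of assigning them to two actions are then indistinguishable, so every algorithm has regret at least $\Delta T/2$ on one of them. The following examples show that this can happen even when $f$ and the noise model are known.

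\begin{example}[Epsilon-constraint]\label{ex:eps}
Let $\bS=\sigma^2\bm I_3$, and let $f(\bx)=x_3$ if $x_1,x_2\ge\frac12$ and $f(\bx)=0$ otherwise. Fix $\mu_3=1$. The score law depends only on $\Phi((\mu_1-\frac12)/\sigma)\,\Phi((\mu_2-\frac12)/\sigma)$. For small $\delta>0$, this product at $(\frac12-\delta,1)$ lies strictly between the products at $(\frac12,\frac12)$ and $(1,1)$. It therefore equals the product at some $(x,x)$ with $\frac12<x<1$. The two preference values are $0$ and $1$.
\end{example}

\begin{example}[Multi-Bernoulli]\label{ex:ber}
Let $f(\bx)=\max(x_1,x_2)$, and replace the Gaussian outcomes by independent Bernoulli coordinates. The means $(\frac12,\frac12)$ and $(\frac34,0)$ both give Bernoulli scores of parameter $\frac34$. Their values are $\frac12$ and $\frac34$.
\end{example}

\begin{example}[Smooth]\label{ex:smooth}
Let $\bS=\sigma^2\bm I_2$, $\bmu=(\frac23,\frac13)$, $\bmu'=(\frac13,\frac23)$ and $f(\bx)=x_1+x_2+h(x_1-x_2)$. The sum $z_1+z_2$ has the same law in both cases and is independent of $z_1-z_2$. Let $G>0$ be the difference between the two distribution functions of $z_1-z_2$. It is even and strictly decreasing on $[0,\infty)$. Given a smooth bump $\chi$ with $\chi(0)>0$, put
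\[
h(x)=\chi\big(G(x)-G(\tfrac13)\big)\ \text{ for }x\ge0,\qquad h(x)=\chi\big(G(x)-G(1)\big)\ \text{ for }x<0.
\]
Take the support of $\chi$, and then its height, small enough. Then $f$ is smooth and strictly increasing in each objective, and $f(\bmu)-f(\bmu')=\chi(0)$. For bounded measurable $\psi$ with $\psi(0)=0$, substituting $r=G(x)$ on each half-line gives $\int\psi(h)G'\,dx=\int\psi(\chi)\,dr-\int\psi(\chi)\,dr=0$. Hence the two score laws coincide.
\end{example}

\section{Minimum-Distance Optimism}

Given $n$ scores of action $a$ with empirical distribution function $\hat F$, choose $(\tilde F,\hat V_{a,n})\in\cM$ minimizing $W(\hat F,\tilde F)$ up to $1/n$. To make this choice measurable, take the first suitable pair in a fixed countable $W$-dense subset of $\cM$. Alg.~\ref{alg} adds an exploration bonus to this estimate.

\begin{algorithm}[h]
Let $n_0=T/N$, $\eta=n_0^{-\beta/2}$ and $\eta_n=\eta\,(n_0/n)^{3/4}$. Play each action once. On each later episode:
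\begin{enumerate}
\item For each action $a$, let $n(a)$ be the largest power of two not exceeding its number of plays, and compute $\hat V_{a,n(a)}$ from its first $n(a)$ scores.
\item Play an action maximizing $\hat V_{a,n(a)}+\eta_{n(a)}$ and observe its score.
\end{enumerate}
\caption{Minimum-distance optimism for a $\beta$-stable model}
\label{alg}
\end{algorithm}

The proposition below converts stability into a regret bound. The two theorems, which are our main results, establish stability.

\begin{proposition}\label{prop}
Let $\cM$ be a $\beta$-stable model whose values and eighth moments are uniformly bounded. If the pair $(F,V)$ of every action lies in $\cM$, then Alg.~\ref{alg} satisfies
\[
\kR(T)\le C\,N^{\beta/2}\,T^{1-\beta/2},
\]
where $C$ depends only on $\beta$, $K$ and these bounds.
\end{proposition}

Fix weights $\alpha_1,\dots,\alpha_d>0$, and define the $L_p$ and Chebyshev preferences by
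\[
f_p(\bx)=\Big(\sum_{i=1}^d\alpha_i(x_i)_+^p\Big)^{1/p}\quad(1\le p<\infty),\qquad f_\infty(\bx)=\max_{1\le i\le d}\alpha_ix_i.
\]
On $[0,1]^d$ these are the functions of~\cite{DG}. The positive part extends them monotonically to the negative outcomes that Gaussian noise can produce.

\begin{theorem}\label{thm:lp}
Let $f=f_p$, $\bmu_a\in[0,1]^d$ and $\bS_a=\sigma^2\bm I_d$, where $p\in[1,\infty]$, $\sigma>0$ and the weights are known. Let $m$ be the largest number of equal weights, and put
\[
\kappa=\begin{cases}\min(p,m)&\text{if $p$ is an integer},\\ m&\text{otherwise, including $p=\infty$}.\end{cases}
\]
This model is $(1/\kappa)$-stable. For all $T\ge N\ge2$, its minimax regret is
\[
\Theta\big(N^{1/(2\kappa)}\,T^{1-1/(2\kappa)}\big),
\]
with constants depending only on $p$, $\sigma$ and the weight vector.
\end{theorem}

We say that $f$ has \emph{$k$ pieces} if it is continuous and agrees at every point with one of $k$ affine functions $\ell_1,\dots,\ell_k$. Let $\cM_{k,B}$ be the model generated by all such functions, in all dimensions, and all Gaussian vectors $\bz$ with $|\E\ell_i(\bz)|\le B$ and $\operatorname{Var}\ell_i(\bz)\le B^2$ for every $i$. Singular covariances are allowed.

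\begin{theorem}\label{thm:pl}
For every $k$ there are $\beta_k\in(0,1]$ and $C_k<\infty$ such that
\[
|V-V'|\le C_k\,B^{1-\beta_k}\,W(F,F')^{\beta_k}\qquad\text{for all }(F,V),(F',V')\in\cM_{k,B}.
\]
Consequently, knowing only $k$ and $B$, Alg.~\ref{alg} has regret $O(N^{\beta_k/2}T^{1-\beta_k/2})$, uniformly over all problems whose actions lie in $\cM_{k,B}$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:lp} with $p=\infty$ and $k$ equal weights forces $\beta_k\le1/k$, so the exponent must depend on $k$. Our proof gives no explicit value of $\beta_k$. Examples~\ref{ex:eps}, \ref{ex:ber} and~\ref{ex:smooth} show that one cannot drop continuity, Gaussian noise, or piecewise affinity.
\end{remark}

\section{Theoretical Analysis}

We prove the three statements in turn. Standard facts are collected in Appendix~\ref{app:tools}, and two linear independence lemmas are proved in Appendices~\ref{app:lp} and~\ref{app:obs}.

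\subsection{Proof of Prop.~\ref{prop}}

The binomial fourth moment gives $\E(\hat F(y)-F(y))^4\le2F(y)(1-F(y))/n^2$. By Minkowski's inequality and the bound on eighth moments, $\E W(\hat F,F)^4\le C/n^2$. Also, $W(\tilde F,F)\le2W(\hat F,F)+1/n$. With $q=4/\beta\ge4$, stability shows that the error $e_{a,n}=|\hat V_{a,n}-f(\bmu_a)|$ satisfies
\[
\E e_{a,n}^q\le Cn^{-2}=C\eta^q(n_0/n)^2.
\]
Let $X_{a,n}=(e_{a,n}-\eta_n-\eta)_+$. Use $(e-x)_+\le e^q/x^{q-1}$, with $x=\eta_n$ for $n\le n_0$ and $x=\eta$ otherwise. This gives
\[
\E X_{a,n}\le C\eta\min\{(n/n_0)^{1/4},(n_0/n)^2\}.
\]
Summing over powers of two, we get $\sum_n\E X_{a,n}\le C\eta$ and $\sum_nn\,\E X_{a,n}\le C\eta n_0$.

If $a$ is played with $n(a)=n$, comparing its index with that of $\star$ gives
\[
f(\bmu_\star)-f(\bmu_a)\le2\eta+2\eta_n+X_{a,n}+\sum_{n'}X_{\star,n'}.
\]
Each pair $(a,n)$ is played at most $n$ times. In particular, the bonuses of the played actions add up to at most $\eta T+N\sum_{n\le n_0}n\eta_n\le C\eta T$. Hence $\kR(T)\le CN+C\eta T$, and $N\le\eta T$ concludes the proof.\qed

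\subsection{Proof of Theorem~\ref{thm:lp}}

By homogeneity we take unit noise variance and means in $[0,1/\sigma]^d$.

\subsubsection{Upper bound}

For a standard normal variable $\xi$ and $s>0$, define
\[
\Lambda_\alpha(s,x)=\ln\E\exp\big(-\alpha s(x+\xi)_+^p\big)\quad(p<\infty),\qquad\Lambda_\alpha(s,x)=\ln\Phi(s/\alpha-x)\quad(p=\infty).
\]
By independence, $\sum_i\Lambda_{\alpha_i}(s,\mu_i)$ equals $\ln\int e^{-sy^p}dF(y)$ in the first case and $\ln F(s)$ in the second. For $s\in[1,2]$, the arguments of these logarithms are bounded away from zero, and $y\mapsto e^{-sy^p}$ is uniformly Lipschitz on $[0,\infty)$. Two means $\bmu,\bmu'$ with $W=W(F,F')$ thus satisfy
\begin{equation}\label{eq:log}
\int_1^2\Big|\sum_i\big(\Lambda_{\alpha_i}(s,\mu_i)-\Lambda_{\alpha_i}(s,\mu_i')\big)\Big|\,ds\le CW.
\end{equation}

\begin{lemma}\label{lem:lp}
For each $p\in[1,\infty]$, the functions $s\mapsto\partial_x^j\Lambda_\alpha(s,x)$, indexed by $\alpha>0$, $x\ge0$ and integers $j\ge0$, are linearly independent on $[1,2]$.
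\end{lemma}

For each distinct weight $\alpha$, of multiplicity $m_\alpha$, list the corresponding coordinates of $\bmu$ and $\bmu'$ as nodes $x_{\alpha,1},\dots,x_{\alpha,2m_\alpha}$. Newton's interpolation formula gives numbers $c_{\alpha,j}$ such that, for every smooth $g$,
\[
\sum_{i:\alpha_i=\alpha}\big(g(\mu_i)-g(\mu_i')\big)=\sum_{j=1}^{2m_\alpha}c_{\alpha,j}\,g[x_{\alpha,1},\dots,x_{\alpha,j}].
\]
Brackets denote divided differences, with repeated nodes allowed. As functionals of $g$, they are combinations of derivatives at the nodes. Testing on monomials shows that they are linearly independent.

By Lemma~\ref{lem:lp}, the $2d$ functions $s\mapsto\Lambda_\alpha(s,\cdot)[x_{\alpha,1},\dots,x_{\alpha,j}]$ are therefore linearly independent in $L^1[1,2]$ for every choice of nodes. They depend continuously on the nodes, which range over a compact set. So~\eqref{eq:log} yields $\max|c_{\alpha,j}|\le CW$, and
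\begin{equation}\label{eq:test}
\Big|\sum_{i:\alpha_i=\alpha}\big(g(\mu_i)-g(\mu_i')\big)\Big|\le C_gW\qquad\text{for every smooth }g.
\end{equation}

Take $g(x)=x^j$ for $j\le m_\alpha$. By Newton's identities, the coefficients of $\prod_{i:\alpha_i=\alpha}(x-\mu_i)$ and $\prod_{i:\alpha_i=\alpha}(x-\mu'_i)$ differ by at most $CW$. By Fact~\ref{fact:roots}, their roots can be matched within $CW^{1/m_\alpha}\le CW^{1/m}$, as $W$ is bounded. Since $f_p$ is Lipschitz and symmetric in coordinates of equal weight, the model is $(1/m)$-stable.

If $p$ is an integer, we may also take $g(x)=x^p$. This gives $|f_p(\bmu)^p-f_p(\bmu')^p|\le CW$, so the model is also $(1/p)$-stable. Prop.~\ref{prop} now gives the upper bound.

\subsubsection{Lower bound}

Note that $\kappa\le m$ and $p\notin\{1,\dots,\kappa-1\}$. Consider the map
\[
\bx\mapsto\Big(\sum_ix_i,\ \dots,\ \sum_ix_i^{\kappa-1},\ \|\bx\|_p\Big)
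\]
at a point of $(0,1)^\kappa$ with distinct coordinates. For finite $p$, its Jacobian is, up to nonzero row factors, a generalized Vandermonde matrix with the distinct exponents $0,\dots,\kappa-2,p-1$. For $p=\infty$, expanding along the last row leaves an ordinary Vandermonde determinant. In both cases the Jacobian is invertible. We can thus fix $\bx,\bx'\in(0,1)^\kappa$ with equal power sums of orders $1,\dots,\kappa-1$ and with $\|\bx\|_p<\|\bx'\|_p$.

For small $\varepsilon>0$, let $\bmu$ and $\bmu'$ equal $\varepsilon\bx$ and $\varepsilon\bx'$ on $\kappa$ coordinates of equal weight, and zero elsewhere. Their values differ by $c\varepsilon$. Permuting these $\kappa$ means uniformly at random does not change the score law. The corresponding outcomes then have the density
\[
L_{\bx}(\bz)=\frac1{\kappa!}\sum_\pi\exp\Big(\varepsilon\langle\pi\bx,\bz\rangle-\frac{\varepsilon^2\|\bx\|_2^2}2\Big)
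\]
with respect to the standard Gaussian law.

The coefficient of $\varepsilon^j$ in $L_{\bx}$ is a symmetric polynomial of degree $j$ in $\bx$. It is therefore the same for $\bx$ and $\bx'$ when $j<\kappa$. Taylor's formula gives $|L_{\bx}-L_{\bx'}|\le C\varepsilon^\kappa e^{C\|\bz\|_2}$, while $L_{\bx'}\ge ce^{-C\|\bz\|_2}$. By data processing,
\[
\mathrm{KL}(F\,\|\,F')\le\E_{\bz\sim\mathcal N(0,\bm I)}\frac{(L_{\bx}-L_{\bx'})^2}{L_{\bx'}}\le C\varepsilon^{2\kappa}.
\]
Choose $\varepsilon=c(N/T)^{1/(2\kappa)}$, with $c$ small enough that this is at most $N/(8T)$.

When all actions have mean $\bmu$, some action is played at most $T/N$ times in expectation. Change its mean to $\bmu'$. The divergence between the two laws of the history is at most $1/8$, so their total variation distance is at most $1/4$. In the new problem this action is the only optimal one, and it is played at most $T/N+T/4\le3T/4$ times in expectation. The regret is at least $c\varepsilon T$.\qed

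\begin{remark}
For finite $p$, the slow rates come from objectives near zero. If the means stay in $[\delta,1]^d$ for a fixed $\delta>0$, then~\eqref{eq:test} applies to $x^p$ and the regret is $O(\sqrt{NT})$. For the Chebyshev preference with equal weights, the hard pair can be translated along the diagonal, so the slow rate persists in the interior.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:pl}}

The value $f(\bmu)$ is the limit of the score as the noise vanishes. We therefore study the difference between two score laws as a function of both the threshold and the noise level. We bound it at all smaller noise levels by finitely many of its derivatives in the threshold at the observed level. The constants in this bound may blow up, but they are semialgebraic in the parameters, which will suffice for a uniform estimate.

By scaling, take $B=1$. Constants now depend only on $k$. By Fact~\ref{fact:maxmin}, two scores in the model have the laws of $\Psi(\bg+\bm X)$ and $\Psi'(\bg+\bm X)$, with values $\Psi(\bg)$ and $\Psi'(\bg)$. Here $\Psi,\Psi':\R^{2k}\to\R$ are maxima of minima of coordinates, $X_i=\langle\bw_i,\bm\xi\rangle$ with $\bm\xi\sim\mathcal N_k(0,\bm I)$, and
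\[
\theta=(\gamma_i,\bw_i)_{i\le2k}\in\Theta=[-1,1]^{2k(k+1)}.
\]
There are finitely many pairs $(\Psi,\Psi')$, so we fix one. For $u\in\R$ and $v>0$, let
\[
D(u,v)=\Pr[\Psi(v\bg+\bm X)\le u]-\Pr[\Psi'(v\bg+\bm X)\le u].
\]
We must compare
\[
\Gamma(\theta)=|\Psi(\bg)-\Psi'(\bg)|\qquad\text{with}\qquad W(\theta)=\int_\R|D(u,1)|\,du.
\]
Both are Lipschitz in $\theta$, the second by coupling through the same $\bm\xi$. If $y$ lies strictly between the two values, then
\begin{equation}\label{eq:limit}
|D(vy,v)|\to1\qquad\text{as }v\to\infty.
\end{equation}

\subsubsection{A differential system}

Let $b_i=u-\gamma_iv$ and $E_i=\mathbf 1[X_i\le b_i]$. Then $D$ is the expectation of a fixed multilinear polynomial in the $E_i$. Call a set of indices independent if its vectors $\bw_i$ are linearly independent. We first remove dependent monomials, using the relations of Varchenko and Gelfand~\cite{VG}.

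For each minimal dependent set $S$, take the relation $\sum_{i\in S}\lambda_i\bw_i=0$ with first coefficient $1$, and put $b_S=\sum_{i\in S}\lambda_ib_i$. Call $y$ \emph{regular} if $b_S(y,1)\ne0$ whenever the linear form $b_S$ is not identically zero. All but finitely many $y$ are regular. Fix a regular $y$, and let $h_0$ be the minimum of $1$ and its distance to the non-regular points. Every $b_S$ has constant sign on the cone
\[
\mathcal C=\{(u,v):v>0,\ |u/v-y|<h_0\}.
\]

If $S=\{i\}$, then $\bw_i=0$ and $E_i$ is constant on $\mathcal C$. Otherwise the terms of $\sum_{i\in S}\lambda_i(b_i-X_i)=b_S$ are almost surely nonzero. Depending on the sign of $b_S$, they cannot all be positive or cannot all be negative. Hence a product over $i\in S$ of factors $E_i$ or $1-E_i$ vanishes almost surely. This expresses $\prod_{i\in S}E_i$ through monomials of lower degree. Repeating, we obtain
\[
D=\sum_{S\text{ independent}}c_S\Pr[X_i\le b_i\ \forall i\in S]\qquad\text{on }\mathcal C.
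\]
The integers $c_S$ depend only on the dependent sets and finitely many signs, so $\sum|c_S|\le C$.

For independent sets $J$ and $J\cup\{i\}$, with $i\notin J$, define
\begin{align*}
D_J&=\sum_{S\supseteq J}c_S\Pr[X_j\le b_j\ \forall j\in S\setminus J\mid X_j=b_j\ \forall j\in J],\\
l_{i|J}&=\frac{b_i-\E[X_i\mid X_j=b_j\ \forall j\in J]}{\sqrt{\operatorname{Var}(X_i\mid X_j,\ j\in J)}}.
\end{align*}
Each $l_{i|J}$ is a linear form in $(u,v)$. The conditional covariances are nonsingular and do not depend on $(u,v)$. Differentiating the Gaussian distribution functions gives
\[
dD_J=\sum_iD_{J\cup\{i\}}\,\phi(l_{i|J})\,dl_{i|J}.
\]
Recursions of this kind are classical for Schl\"afli's function~\cite{Aomoto}. Different indices may give the same form, so we group them.

\begin{definition}[Letters and words]
A letter is a nonzero form $c_1u+c_2v$ whose first nonzero coefficient is positive. It is visible if $c_1\ne0$ and hidden otherwise. A word is visible if all its letters are, and this includes the empty word. For a word $\omega=l_1\cdots l_r$, let
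\[
q_\omega=\tfrac12\sum_jl_j^2,\qquad H_\omega=\sum\epsilon_1\cdots\epsilon_r\,D_{\{i_1,\dots,i_r\}}.
\]
The last sum is over independent sequences of distinct indices such that $l_{i_j|\{i_1,\dots,i_{j-1}\}}=\epsilon_jl_j$ with $\epsilon_j=\pm1$ for all $j$. Let $\cL$ be the set of words for which such a sequence exists.
\end{definition}

The set $\cL$ depends only on $\theta$, is closed under prefixes, and has at most $C$ elements. Outside it, $H_\omega=0$. On $\mathcal C$ we have
\begin{equation}\label{eq:system}
H_\emptyset=D,\qquad|H_\omega|\le C,\qquad dH_\omega=\sum_lH_{\omega l}\,\phi(l)\,dl.
\end{equation}

\subsubsection{Removing hidden letters}

Hidden letters are constant on the observed line $v=1$, so differentiating along this line does not reveal them. However, no word of $\cL$ starts with a hidden letter, because $l_{i|\emptyset}=(u-\gamma_iv)/\|\bw_i\|_2$. This is the property that continuity of the preference provides, through Fact~\ref{fact:maxmin}.

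\begin{lemma}\label{lem:hidden}
On $\mathcal C$, each $H_\omega$ is a linear combination of the $H_{\tilde\omega}$ with $\tilde\omega\in\cL$ visible and $q_{\tilde\omega}=q_\omega$. The coefficients are constants bounded by $C$.
\end{lemma}

\begin{proof}
For any words $\omega',\omega''$ and any positive definite quadratic form $Q(u,v)$, we claim that
\begin{equation}\label{eq:swap}
\sum_{(l,l'):\ l^2+l'^2=Q}\operatorname{sign}\det(l,l')\,H_{\omega'll'\omega''}=0.
\end{equation}
Consider a sequence contributing to this sum. Let $J$ be the set of indices producing $\omega'$, and let $i,i'$ be the next two indices. Swapping $i$ and $i'$ changes neither the full index set nor the forms at the other positions.

Let $\bx_J$ be the least-norm solution of $\langle\bw_j,\bx\rangle=b_j$, $j\in J$. The pairs
\[
(l_{i|J},\,l_{i'|J\cup\{i\}})\qquad\text{and}\qquad(l_{i'|J},\,l_{i|J\cup\{i'\}})
\]
are the coordinates of $\bx_{J\cup\{i,i'\}}-\bx_J$ in the two Gram--Schmidt bases of the same plane. These bases have opposite orientations. The swap thus preserves the sum of squares $Q$ and reverses the determinant, which is nonzero since $Q$ is definite. The contributions cancel in pairs, proving~\eqref{eq:swap}.

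Now let $\omega\in\cL$ have a hidden letter, and let $h$ be the first one. Then $\omega=\omega'lh\omega''$ with $l$ visible. Apply~\eqref{eq:swap} with $Q=l^2+h^2$. Comparing the coefficients of $u^2$ and $uv$ shows that $(l,h)$ and $(h,l)$ are the only pairs in the sum containing a hidden letter. So $H_\omega$ equals $H_{\omega'hl\omega''}$ plus a signed sum of at most $C$ terms with fewer hidden letters. All these words have the same length and the same form $q_\omega$. We conclude by induction on the number of hidden letters, and then on the position of the first one. The depth of this induction is bounded in terms of $k$.
\end{proof}

Integrate~\eqref{eq:system} along the ray $\{(vy,v):v\ge1\}$. Since $\int_1^\infty\phi(vx)|x|\,dv\le e^{-x^2/2}$, the suprema over this ray satisfy
\[
\sup|H_\omega|\le|H_\omega(y,1)|+\sum_le^{-l(y,1)^2/2}\sup|H_{\omega l}|.
\]
Let $\bm U(u)$ be the vector with entries $U_\omega=H_\omega(u,1)e^{-q_\omega(u,1)}$, for the visible words $\omega\in\cL$. Suppose that $y$ is regular and lies strictly between the two values. Iterating the last inequality, and using~\eqref{eq:limit} and Lemma~\ref{lem:hidden}, gives
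\begin{equation}\label{eq:U}
1\le\sum_{\omega\in\cL}|H_\omega(y,1)|\,e^{-q_\omega(y,1)}\le C\|\bm U(y)\|_2.
\end{equation}

\subsubsection{Bounding $W$ from below}

Let $n\le C$ be the dimension of $\bm U$. By~\eqref{eq:system}, for $|u-y|<h_0$,
\begin{equation}\label{eq:ode}
U_\omega'=-(\partial_uq_\omega)\,U_\omega+\frac1{\sqrt{2\pi}}\sum_{l\text{ visible},\ \omega l\in\cL}(\partial_ul)\,U_{\omega l}.
\end{equation}
Write this as $\bm U'=\bm A(u)\bm U$, where $\bm A$ is affine in $u$. Let the row $\bm o_0$ select the empty word, and let $\bm o_{j+1}=\bm o_j'+\bm o_j\bm A$. Then $\partial_u^jD(u,1)=\bm o_j(u)\bm U(u)$. Let $\bm O(u)$ be the square matrix with rows $\bm o_0,\dots,\bm o_{n-1}$. It does not depend on the choice of $y$.

\begin{lemma}\label{lem:obs}
For every $\theta$, the polynomial $\det\bm O(u)$ is not identically zero.
\end{lemma}

Call $y$ \emph{admissible} if it is regular, lies strictly between the two values, and satisfies $\det\bm O(y)\ne0$. Such points exist whenever $\Gamma(\theta)>0$. For admissible $y$, inequality~\eqref{eq:U} and the bound $\|\bm U\|_2\le C$ give
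\begin{align*}
\max_{j<n}|\partial_u^jD(y,1)|&\ge r_0:=c/\|\bm O(y)^{-1}\|,\\
\sup_{|u-y|<h_0}|\partial_u^nD(u,1)|&\le r_1:=1+C\max_{|u-y|\le1}\|\bm o_n(u)\|_2.
\end{align*}
By Taylor's formula and the equivalence of norms on polynomials of degree less than $n$, there is $c_0>0$, depending only on $k$, such that
\[
W(\theta)\ge\int_{y-h}^{y+h}|D(u,1)|\,du\ge c_0r_0h^n-2r_1h^{n+1}\qquad(0<h\le h_0).
\]
With $h=\min\{h_0,c_0r_0/(4r_1)\}$, this gives $W(\theta)\ge\tau(\theta,y):=c_0r_0h^n/2>0$.

The function $\tau$ involves no Gaussian integral, and it is semialgebraic. Indeed, partition $\Theta$ according to which index sets are independent, the signs of the coefficients of the forms $b_S$ and $l_{i|J}$, and which forms $l_{i|J}$ agree up to sign. This is a finite semialgebraic partition. On each part, $\cL$ has a fixed combinatorial structure, and all coefficients of $b_S$ and $\bm A$ are obtained from $\theta$ by arithmetic operations and square roots. Fact~\ref{fact:sa}(i) then applies to admissibility and to $h_0$, $r_0$, $r_1$ and $\tau$.

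Put $K(\theta)=\Gamma(\theta)/\sup_y\tau(\theta,y)$ if $\Gamma(\theta)>0$, with the supremum over admissible $y$, and $K(\theta)=0$ otherwise. Then $K$ is finite and semialgebraic, and $\Gamma\le KW$ on $\Theta$.

\subsubsection{Making the bound uniform}

The function $K$ may be unbounded, for instance when pieces merge or a covariance degenerates. The following variant of \L ojasiewicz's inequality completes the proof of Theorem~\ref{thm:pl}. It does not require $W$ to be semialgebraic.

\begin{lemma}
Let $\Gamma,W\ge0$ be Lipschitz functions on a compact semialgebraic set $\Theta$. Suppose that $\Gamma\le KW$ for a semialgebraic function $K:\Theta\to[0,\infty)$. Then $\Gamma\le CW^\beta$ for some $C<\infty$ and $\beta\in(0,1]$.
\end{lemma}

\begin{proof}
We use induction on $\dim\Theta$. If $K$ is continuous, as it is when $\Theta$ is finite, take $\beta=1$. Otherwise, by Fact~\ref{fact:sa}(ii), its discontinuities lie in a compact semialgebraic set $\Theta'\subset\Theta$ of smaller dimension. By induction, $\Gamma\le CW^{\beta'}$ on $\Theta'$.

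For $0<\delta\le1$, the supremum of $K$ over the compact set $\{\operatorname{dist}(\cdot,\Theta')\ge\delta\}$ is finite (take it to be zero if the set is empty). It is monotone and semialgebraic in $\delta$. By Fact~\ref{fact:sa}(iii), it is at most $C\delta^{-M}$ for some $M\ge0$. Every other point is within $\delta$ of $\Theta'$. Using the Lipschitz property at those points, we obtain
\[
\Gamma\le C\delta^{-M}W+C\delta+C(W+\delta)^{\beta'}\qquad\text{on }\Theta.
\]
When $0<W\le1$, take $\delta=W^{1/(M+1)}$ to get $\beta=\beta'/(M+1)$. When $W=0$ we have $\Gamma=0$, and when $W>1$ we use that $\Gamma$ is bounded.
\end{proof}

\section{Conclusion}

We have studied multi-objective bandits in which only the scalarized outcome is observed. Although the mean score can point to the wrong action, under Gaussian noise the score distribution reveals the right one for all weighted $L_p$ preferences and all continuous piecewise affine preferences. For the first family we obtained the exact minimax order, which is governed by ties among the weights and by the integrality of $p$. For the second we obtained a polynomial rate without knowing the preference or the covariances. These results are statistical: we do not claim that the minimum-distance step is computationally efficient. Finding an efficient estimator and determining the best exponent $\beta_k$ remain open.

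\appendix
\section*{Appendix}

\section{Technical Tools}\label{app:tools}

\begin{fact}[Perturbation of roots~\cite{Ostrowski}]\label{fact:roots}
Let two monic polynomials of degree $m$ have their roots in a fixed bounded set, and coefficients differing by at most $\delta$. Then their roots can be matched, with multiplicity, within distance $C\delta^{1/m}$.
\end{fact}

\begin{fact}[Max-min representation~\cite{Ovch}]\label{fact:maxmin}
If $f:\R^d\to\R$ is continuous and agrees at every point with one of the affine functions $\ell_1,\dots,\ell_k$, then $f=\max_{S\in\mathcal S}\min_{i\in S}\ell_i$ for some family $\mathcal S$ of nonempty subsets of $\{1,\dots,k\}$.
\end{fact}

\begin{fact}[Semialgebraic functions~\cite{BCR}]\label{fact:sa}
(i) Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. This includes finite-valued suprema. (ii) The discontinuities of a semialgebraic function on a nonempty compact semialgebraic set lie in a compact semialgebraic subset of smaller dimension. (iii) A semialgebraic function on $(0,1]$ is $O(\delta^{-M})$ as $\delta\to0$, for some $M$.
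\end{fact}

\begin{fact}[High Gaussian moments]\label{fact:mom}
Let $M_\nu(\zeta)=\int_0^\infty t^\nu e^{\zeta t}\phi(t)\,dt$. For fixed $\zeta\in\mathbb C$, integer $j\ge0$ and real $b\ge0$, as $\nu\to\infty$,
\[
M_\nu^{(j)}(\zeta)=M_\nu(0)\,\nu^{j/2}e^{\zeta\sqrt\nu}\big(e^{\zeta^2/4}+o(1)\big),\qquad M_{\nu+b}(0)\sim\nu^{b/2}M_\nu(0).
\]
\end{fact}

\begin{proof}
Put $t=\sqrt\nu+w$. The ratio $t^\nu\phi(t)/(\nu^{\nu/2}\phi(\sqrt\nu))$ tends to $e^{-w^2}$ and is at most $e^{-w^2/2}$. Apply dominated convergence.
\end{proof}

\begin{fact}[Logarithm of a divergent series, after Bender~\cite{Bender}]\label{fact:bender}
Let $c_n>0$ satisfy $c_{n+1}/c_n\sim cn^\delta$ with $c,\delta>0$. Let $A_n$ be smooth functions such that, at a point $x$, $A_n^{(j)}(x)=O(c_nn^{j/2})$ for each $j\ge0$. Define $B_n$ by the formal identity $\ln(1+\sum_{n\ge1}A_nr^n)=\sum_{n\ge1}B_nr^n$. Then, for each $j\ge0$,
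\[
B_n^{(j)}(x)=A_n^{(j)}(x)+o(c_nn^{j/2}).
\]
\end{fact}

\begin{proof}
First, $\sum_{i=1}^{n-1}c_ic_{n-i}=o(c_n)$. Indeed, for a small fixed $\varepsilon>0$, the terms with $i\le\varepsilon n$ decrease geometrically and sum to $O(c_{n-1})$. For $\varepsilon n\le i\le n/2$, the ratio $c_ic_{n-i}/c_n=\binom ni^{-\delta}e^{o(n)}$ is exponentially small.

For a constant $L>0$, let $S_n=\sum_{h\ge1}L^h\sum c_{n_1}\cdots c_{n_h}$, where the inner sum is over positive integers with $n_1+\dots+n_h=n$. Then $S_n=Lc_n+L\sum_{i=1}^{n-1}c_iS_{n-i}$. Induction gives $S_n=O(c_n)$, and hence $S_n-Lc_n=o(c_n)$. By Leibniz's rule, for $L$ large enough in terms of $j$,
\[
|(A_{n_1}\cdots A_{n_h})^{(j)}(x)|\le L^hn^{j/2}c_{n_1}\cdots c_{n_h}.
\]
Expanding the logarithm gives $|B_n^{(j)}(x)-A_n^{(j)}(x)|\le n^{j/2}(S_n-Lc_n)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lp}}\label{app:lp}

Suppose that a finite nonempty sum, with all coefficients nonzero, satisfies
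\begin{equation}\label{eq:rel}
\sum\lambda_{\alpha,x,j}\,\partial_x^j\Lambda_\alpha(s,x)=0
\end{equation}
on $[1,2]$. By analyticity, the relation holds for all $s>0$.

\paragraph{Case $p=\infty$.}
Let $z=s/\alpha-x$. As $s\to\infty$, we have $\partial_x^j\Lambda_\alpha\sim-z^{j-1}\phi(z)$. The term with the lexicographically largest $(\alpha,x,j)$ dominates all others, contradicting~\eqref{eq:rel}.

\paragraph{Case $2<p<\infty$.}
The function $e^{\Lambda_\alpha}$ is smooth in $(s,x)$ up to $s=0$. Its formal Taylor series there is
\[
1+\sum_{n\ge1}A_n(x)(-\alpha s)^n,\qquad A_n(x)=e^{-x^2/2}M_{pn}(x)/n!.
\]
Apply Facts~\ref{fact:mom} and~\ref{fact:bender} with $c_n=M_{pn}(0)e^{x\sqrt{pn}}/n!$ and $\delta=p/2-1$. They give
\[
B_n^{(j)}(x)\sim\frac{M_{pn}(0)}{n!}\,(pn)^{j/2}\,e^{x\sqrt{pn}-x^2/4}.
\]
By~\eqref{eq:rel}, $\sum\lambda_{\alpha,x,j}\,\alpha^nB_n^{(j)}(x)=0$ for all $n\ge1$. As $n\to\infty$, the lexicographically largest $(\alpha,x,j)$ again dominates.

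\paragraph{Case $1\le p<2$.}
With $r=(\alpha s)^{-1/p}$,
\[
e^{\Lambda_\alpha}=\Phi(-x)+r\int_0^\infty e^{-t^p}\phi(rt-x)\,dt,
\]
which is smooth in $(r,x)$ at $r=0$. Fourier inversion gives $\phi^{(\nu)}(-x)=\sqrt{2/\pi}\operatorname{Re}[\mathrm i^{-\nu}M_\nu(\mathrm ix)]$. The formal Taylor series of $e^{\Lambda_\alpha}/\Phi(-x)$ is thus $1+\sum_{n\ge1}A_n(x)r^n$, where
\[
A_n(x)=\frac{c_n}{\Phi(-x)}\operatorname{Re}\Big[\mathrm i^{1-n}\frac{M_{n-1}(\mathrm ix)}{M_{n-1}(0)}\Big],\qquad c_n=\sqrt{\frac2\pi}\,\frac{M_{n-1}(0)}{(n-1)!}\int_0^\infty t^{n-1}e^{-t^p}dt.
\]
Facts~\ref{fact:mom} and~\ref{fact:bender} apply with $\delta=1/p-1/2$ and give
\[
B_n^{(j)}(x)=c_nn^{j/2}\Big(\frac{e^{-x^2/4}}{\Phi(-x)}\operatorname{Re}\big[\mathrm i^{j+1-n}e^{\mathrm ix\sqrt n}\big]+o(1)\Big).
\]
By~\eqref{eq:rel}, $\sum\lambda_{\alpha,x,j}\,\alpha^{-n/p}B_n^{(j)}(x)=0$ for all $n\ge1$. Keep the smallest $\alpha$, and the largest $j$ occurring with it. We obtain $\operatorname{Re}[\mathrm i^{-n}P(\sqrt n)]\to0$, where $P(t)=\sum_x\lambda'_xe^{\mathrm ixt}$ has distinct frequencies and nonzero complex coefficients.

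Since $P$ is Lipschitz, comparing $n$ with $n+1$ gives $P(\sqrt n)\to0$, and then $P(t)\to0$ as $t\to\infty$. This is impossible, because the long-run average of $|P|^2$ is $\sum_x|\lambda_x'|^2>0$.

\paragraph{Case $p=2$.}
Let $\alpha$ be the largest weight in~\eqref{eq:rel}, and let $r=(1+2\alpha s)^{-1/2}$. Direct integration gives
\[
e^{\Lambda_\alpha}=e^{-x^2/2}\big(M_0(-x)+rM_0(rx)\big).
\]
The relation extends to $s>-1/(2\alpha)$, and the terms with smaller weights are analytic at this endpoint. The sum $\Xi(r)$ of the terms with weight $\alpha$ is therefore analytic in $1/r$ at $r=\infty$.

For $x>0$, the identity $M_0(\zeta)+M_0(-\zeta)=e^{\zeta^2/2}$ gives $\Lambda_\alpha=\ln r+(r^2-1)x^2/2+\ln(1+E)$, where
\[
E=\frac{e^{-r^2x^2/2}}r\int_0^\infty e^{-xt}\big(\phi(t)-\phi(t/r)\big)\,dt.
\]
As $r\to\infty$, the integral converges together with its $x$-derivatives, and its limit is negative. So $\partial_x^j\ln(1+E)$ is asymptotic to a nonzero multiple of $r^{2j-1}e^{-r^2x^2/2}$.

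For $x=0$, we have $\Lambda_\alpha=\ln((1+r)/2)$. To compute the derivatives there, write
\[
\frac{M_0(-x)+rM_0(rx)}{1+r}=\sum_{n\ge0}\frac{M_n(0)\,x^n}{n!}\cdot\frac{r^{n+1}+(-1)^n}{1+r}.
\]
The last fraction is a monic polynomial of degree $n$. For $j\ge1$, it follows that $\partial_x^j\Lambda_\alpha$ at $x=0$ is a polynomial in $r$ of degree at most $j$. Its coefficient of $r^j$ is the $j$th cumulant of $|\xi|$. This cumulant is a polynomial of degree $j$ in $\sqrt{2/\pi}$, with rational coefficients and leading coefficient $(-1)^{j-1}(j-1)!$. It is nonzero because $\pi$ is transcendental.

The total contribution to $\Xi$ of the terms $\partial_x^j\ln(1+E)$ thus equals a multiple of $\ln r$ plus a function meromorphic at $r=\infty$. It decays faster than every power of $r$, so it vanishes identically. This rules out terms with $x>0$, since the smallest such $x$, with its largest $j$, would dominate. Then $\Xi$ is a nontrivial combination of $\ln((1+r)/2)$ and polynomials of distinct positive degrees. It is unbounded as $r\to\infty$, a contradiction.\qed

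\section{Proof of Lemma~\ref{lem:obs}}\label{app:obs}

We work on the line $v=1$. For a visible letter $l$, the function $g_l=\partial_u\Phi(l)$ is a normal density, and distinct letters give distinct densities. Over the finite alphabet of visible letters occurring in $\cL$, define the entire functions
\[
I_\emptyset=1,\qquad I_{l\omega}(u)=\int_0^ug_l(t)I_\omega(t)\,dt.
\]
Take any solution of the linear system~\eqref{eq:ode} on $\R$, and put $G_\omega=e^{q_\omega}U_\omega$. Then $G_\omega'=\sum_lG_{\omega l}g_l$, so $U_\emptyset=\sum_\omega G_\omega(0)I_\omega$. The Wronskian matrix of the $I_\omega$, for visible $\omega\in\cL$, is therefore $\bm O(u)$ times a fundamental matrix of~\eqref{eq:ode}. Linearly independent analytic functions have a Wronskian that is not identically zero. It thus suffices to prove that the $I_\omega$ are linearly independent.

We follow the argument of~\cite{DDMS} and prove independence over a larger field. Let $\mathbb K$ be the field generated over $\R$ by $u$ and the functions $e^{q(u)}$, where $q$ is a real polynomial of degree at most two. It is closed under differentiation. Order words by length, and then lexicographically. Suppose that $\sum_\omega k_\omega I_\omega=0$ is a nontrivial relation over $\mathbb K$ whose largest word $\omega^*$ is as small as possible. Normalize it so that $k_{\omega^*}=1$. Clearly $\omega^*\ne\emptyset$. Differentiating gives
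\[
\sum_\omega\Big(k_\omega'+\sum_lk_{l\omega}\,g_l\Big)I_\omega=0.
\]
This relation involves only words smaller than $\omega^*$, so all its coefficients vanish. In particular, $k_\omega$ is constant for every word of the same length as $\omega^*$.

Now write $\omega^*=l^*\omega$. Then $k_\omega'=-\sum_lk_{l\omega}g_l$, where the $k_{l\omega}$ are constants and $k_{l^*\omega}=1$. Integrating,
\[
\sum_lk_{l\omega}\big(1-\Phi(l)\big)\in\mathbb K.
\]
Among the letters with a nonzero coefficient, let $l$ be the smallest for large $u$. Dividing by $k_{l\omega}\phi(l)$ shows that the Mills ratio $(1-\Phi(l))/\phi(l)$ differs from an element of $\mathbb K$ by $O(e^{-cu})$ as $u\to\infty$.

Every nonzero element of $\mathbb K$ has the form $R(u)e^{q(u)}(1+O(e^{-cu}))$ with $R$ rational, as one sees by keeping the dominant exponential in its numerator and denominator. Here $q$ must be constant, since the Mills ratio is asymptotic to $1/l$. The asymptotic series of the Mills ratio,
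\[
\sum_{j\ge0}(-1)^j(2j-1)!!\;l^{-2j-1},
\]
would then be the Laurent series at infinity of a rational function of $l$. This is impossible, because the series diverges.\qed

\end{document}
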